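\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\ralg}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}}

\title{An Optimal Online Algorithm for Zhang's Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of $n$ items is given, and bins of bounded size, each at least as large as the largest item, arrive online. The total size of the bins used is to be minimized. Zhang introduced this problem in 1997, and the best published upper bound on its asymptotic competitive ratio is $\frac{13}{7}$. We give a deterministic algorithm, using $O(n\log n)$ arithmetic operations, whose ratio is the smallest possible, even among randomized algorithms. It is optimal for each set of items separately, up to a term that vanishes as the total item size grows. The optimal ratio can be computed to any precision and lies between $\frac{3+\sqrt3}{4}$ and $\frac85$. In Grid Scheduling, where smaller bins are allowed, we show that randomization does help on a family of instances with two item sizes. This family also disproves a conjecture of Boyar and Ellen.
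\end{abstract}

\noindent{\bf Keywords:} Online algorithms; variable-sized bin packing; Grid Scheduling; randomization.

\section{Introduction}

Online bin packing usually means that the bins are known and the items are not. In Zhang's Bin Packing problem~\cite{Z97}, the items are known, and bins of different sizes arrive one by one. Every item fits in every bin, each bin must be packed before the next one is seen, and the cost is the total size of the bins used. Zhang showed that four natural algorithms have competitive ratio $2$ and asked whether one can do better. Boyar and Favrholdt~\cite{BF10} obtained $\frac{13}{7}$. We know of no later improvement, and of no earlier lower bound greater than $1$.

In this paper, we give an optimal algorithm. Suppose that item sizes are in $(0,1]$ and bin sizes are in $[1,M]$, for a fixed integer $M\ge2$. For a set $I$ of items, let $\tilde\rho(I)$ be the best ratio achievable by a randomized online algorithm that is designed for $I$ alone and has unlimited computing power. Our algorithm, Table-Packer, is deterministic, uses $O(n\log n)$ arithmetic operations on $n$ items, and has cost at most
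\[
\bigl(\tilde\rho(I)+o(1)\bigr)\cdot\OPT
\]
on every sequence of bins. The $o(1)$ term tends to $0$ as the total size of $I$ grows. Thus, asymptotically, neither randomization nor extra running time is of any use for this problem.

We also prove that the optimal competitive ratio $\zeta$, taken over all $M$, can be computed to any desired precision. The procedure is too slow to run in practice, and we do not have a closed form for $\zeta$. By direct arguments, we show that
\[
1.183<\frac{3+\sqrt3}{4}\le\zeta\le\frac85 .
\]

\paragraph{The Grid Scheduling Problem}
Grid Scheduling~\cite{BF10} is the more general problem in which a bin may be smaller than some of the items. Items represent the memory requirements of jobs, and bins represent processors that become idle. A bin must be used if some unpacked item fits in it, and it is free otherwise. The bound of $\frac{13}{7}$ holds for Grid Scheduling too, and~\cite{BF10} contains a lower bound of $\frac54$, which relies on small bins.

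Boyar and Ellen~\cite{BE} studied items of sizes $S$ and $2S-1$ and bins of size at most $4S-3$. They found the deterministic ratio, as $S$ grows, for every proportion of small to large items. Our aim of being optimal for each set of items comes from their work. They conjectured that no other pair of item sizes gives a lower bound above $\frac54$, and they asked about randomized algorithms. We give instances with two item sizes on which the deterministic ratio is at least $\frac97-o(1)$, while a single coin flip achieves $\frac{179}{140}<\frac97$. So the conjecture is false, and the guarantee of Table-Packer cannot be extended to Grid Scheduling. We do not determine the ratio of the general Grid Scheduling problem.

\paragraph{Related Work}
G\"unther, Maurer, Megow, and Wiese~\cite{GMMW} introduced schemes that compute a nearly optimal online algorithm, together with its ratio, by reducing a scheduling problem to a finite one; see also~\cite{MW}. Table-Packer follows this approach. It rounds items using the linear grouping of Fernandez de la Vega and Lueker~\cite{FL}. Our derandomization follows the expected behaviour of a randomized algorithm by means of credits, a familiar device from apportionment~\cite{T}. The additional difficulty here is that different runs of the randomized algorithm finish at different times. The idea of departing from First-Fit Decreasing to obtain a fuller bin, used in Section~\ref{sec:simple}, appears in~\cite{BF10}.

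\paragraph{Overview}
Section~\ref{sec:prelim} contains definitions, and Section~\ref{sec:lower} contains the lower bound. In Section~\ref{sec:prop}, we show that every large set of items behaves like a set of bounded size. Section~\ref{sec:simple} presents a simple algorithm that gives the bound $\frac85$. Table-Packer and the computation of $\zeta$ are in Section~\ref{sec:table}. Section~\ref{sec:grid} concerns Grid Scheduling, and we end with open problems.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a finite set $I$ of items with sizes in $(0,1]$ and an infinite sequence $\sigma$ of bins with sizes in $[1,M]$. Zhang's formulation takes this form after dividing all sizes by that of the largest item. The {\em volume} $V(I)$ is the total size of the items, and the {\em load} of a bin is the volume packed in it. The {\em cost} of a packing is the total size of the bins up to and including the last nonempty one. We write $\alg(I,\sigma)$ for the cost of an algorithm $\alg$ and $\OPT(I,\sigma)$ for the minimum cost. Note that $\OPT(I,\sigma)\ge V(I)$.

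Following~\cite{BE}, a packing is {\em thrifty} if, after each bin is packed, no unpacked item fits in its remaining space. Any algorithm can be made thrifty at no extra cost: follow it, ignore items that have already been packed, and add further items while they fit. A thrifty algorithm leaves no bin empty before it finishes, so it uses at most $|I|$ bins.

Randomized algorithms face an oblivious adversary. Define
\[
\tilde\rho(I)=\inf_{\alg}\ \sup_\sigma\ \frac{\E[\alg(I,\sigma)]}{\OPT(I,\sigma)},
\]
where $\alg$ ranges over all randomized online algorithms. The (asymptotic) {\em competitive ratio} of $\alg$ is the infimum of those $c$ for which there is a constant $d$ such that $\E[\alg(I,\sigma)]\le c\cdot\OPT(I,\sigma)+d$ for all $I$ and $\sigma$. The constant may depend on $M$. Let $\zeta_M$ be the infimum of the competitive ratios of all randomized algorithms. It is nondecreasing in $M$. Let $\zeta=\sup_M\zeta_M$.

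First-Fit Decreasing (FFD) repeatedly puts the largest unpacked item that fits into the current bin.

\begin{lemma}\label{lem:ffd}
The cost of FFD is at most $2V(I)+M$. Hence its ratio is at most $3$ when $V(I)\ge M$.
\end{lemma}

\begin{proof}
Each bin first receives the largest unpacked item. In every bin but the last, the empty space is smaller than some unpacked item, and hence smaller than the load.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $M\ge2$, $\zeta_M\ge\frac{3+\sqrt3}{4}$.
\end{theorem}

\begin{proof}
Take $2n$ items of size $S=\sqrt3/2$ and $3n$ items of size $1$, and let $\delta>0$ be small. The first $n$ bins have size $2S$. Each holds either one large item or at most two small ones. Let $x$ be the expected number of these bins in which the algorithm puts a large item. We consider two continuations.

{\bf Case I:} There are $3n$ bins of size $1$, and all later bins have size $2S-\delta$. By putting the small items in the first $n$ bins, we see that $\OPT\le(2S+3)n$. Every subsequent bin holds only one item, so the algorithm has expected cost at least $(2S+3)n+(2S-\delta)x$.

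{\bf Case II:} There are $2n$ bins of size $1+S$, and all later bins have size $2-\delta$. By putting large items in the first $n$ bins, we see that $\OPT\le(4S+2)n$. No bin holds two large items, so the algorithm has expected cost at least $(4S+2)n+(2-\delta)(n-x)$.

If the expected cost is always at most $c\cdot\OPT+d$, then
\[
x\le\frac{(c-1)(2S+3)n+d}{2S-\delta}
\qquad\text{and}\qquad
n-x\le\frac{(c-1)(4S+2)n+d}{2-\delta}.
\]
Add these, divide by $n$, and let $n\to\infty$ and $\delta\to0$. This gives $1\le(c-1)(2+2\sqrt3)$.
\end{proof}

\section{Properties of Large Instances}\label{sec:prop}

Fix $\varepsilon\le1/10$ such that $1/\varepsilon$ is an integer. Constants hidden in $O(\varepsilon)$ are absolute and can be read from the proofs. Let
\[
k=\varepsilon^{-2},\qquad Q=(M/\varepsilon+1)^k,\qquad K=10Q^2M .
\]
A {\em model} is a set $J$ consisting of $K$ items of each of $k$ types, with sizes $s_1,\dots,s_k\in[\varepsilon,1]$ that need not be distinct. For a positive integer $B$, the set $BJ$ has $BK$ items of each type. Since $V(J)\ge kK\varepsilon=K/\varepsilon$,
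\begin{equation}\label{eq:K}
BK\le\varepsilon\cdot\OPT(BJ,\sigma)\quad\text{for all $B$ and $\sigma$.}
\end{equation}

\begin{lemma}\label{lem:round}
If $V(I)\ge(kK+M)/\varepsilon$, there are a model $J$ and a positive integer $B$ with the following property. Any packing of $I$ can be converted online into a packing of $BJ$ in the same sequence of bins, and conversely, increasing the cost by a factor of at most $1+O(\varepsilon)$. Consequently, $|\tilde\rho(I)-\tilde\rho(BJ)|=O(\varepsilon)$.
\end{lemma}

\begin{proof}
Let $V=V(I)$. Form $I'$ by replacing the items of size at most $\varepsilon$, whose volume is $v$, say, by $\lfloor v/\varepsilon\rfloor$ items of size $\varepsilon$. To convert between $I$ and $I'$ in either direction, keep the items larger than $\varepsilon$ where they are, and add the other items to each bin while they fit. If this requires additional bins, then every bin but the last has empty space less than $\varepsilon$, so the cost is at most $V/(1-\varepsilon)+M$. The original cost was at least $V-\varepsilon$, so the increase is $O(\varepsilon)V$.

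Number the items of $I'$ in nonincreasing order of size. Let $B=\lfloor|I'|/(kK)\rfloor\ge1$, let $g=BK$, and let $s_i$ be the size of item $ig$. This defines $J$. Since $|I'|\le V/\varepsilon$, we have $g\le\varepsilon V$.

Given a packing of $I'$, put the items of type $i$ in the places of items $(i-1)g+1,\dots,ig$. This packs $BJ$ at no extra cost. Given a packing of $BJ$, put items $ig+1,\dots,(i+1)g$, as far as they exist, in the places of the items of type $i$. At most $g+kK$ items are left, and FFD packs them afterwards at cost at most $2(g+kK)+M\le4\varepsilon V$.

The last conversion also shows that $V(BJ)\ge V(I')-g-kK\ge(1-2\varepsilon)V$. So all costs involved are at least $V/2$, and each increase is by a factor of at most $1+O(\varepsilon)$. The conversions apply to optimal packings as well as to online ones. The last claim now follows from Lemma~\ref{lem:ffd}.
\end{proof}

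Now fix a model $J$. A {\em configuration} is a vector $x$ of $k$ nonnegative integers whose load $\sum_i x_is_i$ is at most $M$. There are at most $Q$ configurations. Let $D$ consist of the numbers $1,1+\varepsilon,\dots,M$ and all loads of configurations that are at least $1$. Then $|D|\le2Q$. Rounding a bin size down to the nearest element of $D$ does not change which configurations fit, and it changes the size by a factor of at most $1+\varepsilon$.

Let $r(J)$ be the best worst-case ratio of cost to $\OPT$ achievable by a {\em deterministic} algorithm for $J$ when all bin sizes are in $D$. This is the value of a finite game. In each of at most $kK$ rounds, the adversary chooses an element of $D$, and the algorithm chooses a nonempty configuration of unpacked items that fits. When the algorithm finishes, the bins seen so far determine $\OPT$. Hence $r(J)$ and an optimal strategy can be found using a number of arithmetic operations bounded in terms of $\varepsilon$ and $M$. By Lemma~\ref{lem:ffd}, $r(J)\le3$.

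The next two lemmas show that this game determines the ratio for all multiples of $J$.

\begin{lemma}\label{lem:up}
For every $B$, there is a deterministic algorithm for $BJ$ whose cost is at most $(r(J)+4\varepsilon)\OPT$ whenever all bin sizes are in $D$.
\end{lemma}

\begin{proof}
Let $\alg$ be an optimal strategy for $J$. For each $d\in D$, divide the bins of size $d$ in $\sigma$ into consecutive batches of $B$ bins. Let $\sigma'$ be the subsequence consisting of the first bin of each batch. Give these bins to $\alg$ as they arrive, and use its answer for every bin of the batch. When $\alg$ finishes, switch to FFD. At that point, at most one batch of each size is incomplete, so the unpacked volume is at most $|D|BM$. By Lemma~\ref{lem:ffd}, the total cost is at most $B(\alg(J,\sigma')+K)$.

Suppose an optimal packing of $BJ$ in $\sigma$ uses configuration $x$ in $m_{d,x}$ bins of size $d$. The prefix of $\sigma$ that it uses contains $\lceil\sum_x m_{d,x}/B\rceil$ bins of size $d$ from $\sigma'$. Use configuration $x$ in $\lfloor m_{d,x}/B\rfloor$ of them. This packs all of $J$ except for volume at most $|D|QM$, which FFD can pack afterwards. Thus
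\[
\OPT(J,\sigma')\le\frac{\OPT(BJ,\sigma)}{B}+|D|M+2|D|QM+M\le\frac{\OPT(BJ,\sigma)}{B}+K .
\]
The cost is therefore at most $r(J)\OPT(BJ,\sigma)+4BK$. Now apply~\eqref{eq:K}.
\end{proof}

For the converse, we imitate the average behaviour of a randomized algorithm. Once some of its runs have finished, the average no longer fills a bin. We compensate by giving the remaining runs more copies of each bin. This does not increase the optimum of the simulated sequence, because a finished run shows that the earlier bins were already sufficient.

\begin{lemma}\label{lem:down}
For every $B$, $r(J)\le\tilde\rho(BJ)+\varepsilon$.
\end{lemma}

\begin{proof}
Let $\ralg$ be a thrifty randomized algorithm for $BJ$ whose expected cost is always at most $c\cdot\OPT$. We construct a deterministic algorithm $\alg$ for $J$. While reading a sequence $\sigma$ with sizes in $D$, it builds a sequence $\sigma'$ for $\ralg$.

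Let $p_{t,x}$ be the probability that $\ralg$ is unfinished when bin $t$ of $\sigma'$ arrives and packs configuration $x$ in it. Let $p_t=\sum_xp_{t,x}$. Algorithm $\alg$ keeps a credit $c_{d,x}$, initially $0$, for each size $d\in D$ and each configuration $x$. When a bin of size $d$ is appended to $\sigma'$ in position $t$, each $c_{d,x}$ increases by $p_{t,x}/B$. When a bin of size $d$ arrives in $\sigma$, $\alg$ does the following.
\begin{enumerate}
\item While $\sum_xc_{d,x}<1$ and $\ralg$ is unfinished with positive probability, append a bin of size $d$ to $\sigma'$.
\item If $\sum_xc_{d,x}\ge1$, choose $x$ with $c_{d,x}>0$, decrease $c_{d,x}$ by $1$, and pack the items of $x$, omitting any that are no longer available. Otherwise, switch to FFD permanently.
\end{enumerate}
For the analysis, continue this process even if $\alg$ has already finished. Since $\sigma'$ has at most $|BJ|$ bins, the total credit is finite, and the switch eventually occurs. At that time $\ralg$ has finished with probability $1$, and we extend $\sigma'$ arbitrarily.

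For each $d$, the sum $\sum_xc_{d,x}$ always lies in $[0,2)$, and each credit is greater than $-1$. Because the sums are nonnegative, the bins that $\alg$ packs before the switch have total size at most $\E[\ralg(BJ,\sigma')]/B$.

At the switch, $\sum_{t,x}p_{t,x}x_i=BK$ for every type $i$. So the number of items of type $i$ that $\alg$ has left is $\max\{0,\sum_{d,x}c_{d,x}x_i\}$. The positive credits add up to at most $|D|(Q+2)\le4Q^2$, so the unpacked volume is at most $4Q^2M$. By Lemma~\ref{lem:ffd},
\begin{equation}\label{eq:down}
\alg(J,\sigma)\le\E[\ralg(BJ,\sigma')]/B+K .
\end{equation}

Let $\sigma^B$ be obtained from $\sigma$ by repeating each bin $B$ times, and let $\pi$ be the longest prefix of $\sigma'$ on which $p_t=1$. While $p_t=1$, exactly $B$ bins are appended for each bin of $\sigma$. Hence $\pi$ is also a prefix of $\sigma^B$. With positive probability, $\ralg$ finishes within $\pi$, so $BJ$ can be packed in $\pi$. Therefore
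\[
\OPT(BJ,\sigma')=\OPT(BJ,\sigma^B)\le B\cdot\OPT(J,\sigma).
\]
The sequence $\sigma'$ does not depend on the outcomes of the coin flips of $\ralg$, so the guarantee of $\ralg$ applies to it. By \eqref{eq:K} and~\eqref{eq:down}, $\alg(J,\sigma)\le(c+\varepsilon)\OPT(J,\sigma)$.
\end{proof}

\section{A Simple Algorithm}\label{sec:simple}

FFD can waste nearly half of a bin that would have held one more item, had the items been slightly smaller. On the other hand, always preferring one more item can leave the large items until the end. The following algorithm, Two-Choice, mixes these options in the proportion $3:2$.

By Lemma~\ref{lem:round}, it suffices to pack sets of the form $BJ$. Call an item size {\em plentiful} if at least $M/\varepsilon$ items of that size are unpacked, which is enough to fill any bin. To {\em top up} a bin, repeatedly add an item of the largest plentiful size that fits. Whether a size is plentiful is decided when the bin arrives.

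Suppose a bin of size $b$ arrives. Let $z$ be the largest plentiful size, let $j=\lfloor b/z\rfloor$, and let $a$ be the largest plentiful size that is at most $b/(j+1)$. Define two multisets of sizes.
\begin{itemize}
\item $F$: Take $j$ items of size $z$ and top up.
\item $G$: Take $j+1$ items of size $a$. While one of them can be replaced by an item of a larger plentiful size without overfilling the bin, replace it. Then top up. If $a$ does not exist, let $G=F$.
\end{itemize}
On successive occurrences of the same pair $(F,G)$, Two-Choice packs $F,F,F,G,G$, and then repeats this pattern. When no size is plentiful, it finishes using FFD.

The empty space left by $F$ or $G$ is smaller than every plentiful size. If $a$ exists, the empty space left by $G$ is also smaller than $z-a$, because one of its first $j+1$ items is smaller than $z$ and could not be replaced by $z$.

\begin{lemma}\label{lem:small}
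If some plentiful size is at most $1/2$, then $\frac35\,\mathrm{load}(F)+\frac25\,\mathrm{load}(G)\ge\frac23b$.
\end{lemma}

\begin{proof}
If $F$ or $G$ has at least two items, its load exceeds $\frac23b$. So assume that $F$ is a single item. Then $j=1$, the size $a$ exists, and $a>b-z$. Hence $\mathrm{load}(G)>\max\{\frac23b,\,2(b-z)\}$. If $z\ge\frac23b$, we are done. Otherwise, the average is at least $\frac35z+\frac45(b-z)\ge\frac23b$.
\end{proof}

For larger sizes, we use a weighting argument. Given $\mu$, let an item of size $s$ have weight $s+\mu$ if $s\ge\mu$, and weight $s$ otherwise. Let $w$ denote total weight.

\begin{lemma}\label{lem:large}
Suppose $\mu>1/2$ is plentiful, and let $\kappa=\lfloor b/\mu\rfloor$. Then $\bar w=\frac35w(F)+\frac25w(G)$ satisfies
\[
\bar w\ge b\qquad\text{and}\qquad \bar w\ge\tfrac25b+\mu\kappa .
\]
\end{lemma}

\begin{proof}
Divide all sizes by $z$. Then $z=1$, $\frac12<\mu\le1$, and $j\le b<j+1$.

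If $F$ or $G$ contains an item of size at least $\mu$, its weight exceeds $b$, since its empty space is less than $\mu$. This always holds for $F$. So, for the first inequality, assume that all items of $G$ are smaller than $\mu$. Then $a<\mu$, so $\eta=(j+1)\mu-b>0$. Let $e$ be the empty space in $G$ before topping up. One of the $j+1$ items has size at least $(b-e)/(j+1)$ and could not be replaced by $\mu$. Thus $e<\mu-(b-e)/(j+1)$, which gives $e<\eta/j\le\eta$. Hence $w(G)>b-\eta$. Since $w(F)\ge j+j\mu\ge b+\eta$, we have $\bar w\ge b$.

For the second inequality, there are two cases.

{\bf Case 1:} $\kappa=j$. Either $G=F$ or the empty space of $G$ is less than $\min\{a,1-a\}$. In both situations, $w(G)\ge b-\frac12$. Therefore
\[
\bar w\ge\tfrac35(j+j\mu)+\tfrac25b-\tfrac15\ge\tfrac25b+j\mu,
\]
because $3j-2j\mu\ge1$.

{\bf Case 2:} $\kappa>j$. Then $a$ exists and $a\ge\mu$, so $w(G)\ge b-(1-\mu)+(j+1)\mu$.

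First suppose that $b-j<\mu$. Since $w(F)\ge j+j\mu$, it suffices to show that $\mu(\kappa-j-\frac45)\le\frac{3j-2}{5}$. We have $(\kappa-1)\mu<j$, so $\kappa\le2j$ and
\[
\mu\Bigl(\kappa-j-\frac45\Bigr)\le j\cdot\frac{\kappa-j-4/5}{\kappa-1}\le\frac{j(j-4/5)}{2j-1}\le\frac{3j-2}{5}.
\]
The last inequality is equivalent to $(j-1)(j-2)\ge0$.

Now suppose that $b-j\ge\mu$. Topping up adds an item of size at least $\mu$ to $F$, so $w(F)\ge j+(j+2)\mu$. It suffices to show that $\mu(\kappa-j-2)\le\frac{3j-2}{5}$, and we may assume that $\kappa>j+2$. We have $\kappa\mu<j+1$, so $\kappa\le2j+1$ and
\[
\mu(\kappa-j-2)\le(j+1)\cdot\frac{\kappa-j-2}{\kappa}\le\frac{j^2-1}{2j+1}\le\frac{3j-2}{5}.
\]
The last inequality is equivalent to $j^2-j+3\ge0$.
\end{proof}

\begin{theorem}\label{thm:85}
On the sets $BJ$, Two-Choice has cost at most $\frac85\OPT+O(1)$, where the constant depends only on $\varepsilon$ and $M$. Hence $\zeta\le\frac85$.
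\end{theorem}

\begin{proof}
FFD is applied to $O(1)$ items. Let $b_1,\dots,b_N$ be the sizes of the bins packed before that. We may assume that $N\ge1$. Let $\mu$ be a size that is plentiful when bin $N$ arrives, and hence at all earlier bins. There are $O(1)$ possible pairs $(F,G)$. So the total load and the total weight packed in these bins are within $O(1)$ of the sums of the averages in Lemmas~\ref{lem:small} and~\ref{lem:large}.

If $\mu\le1/2$, Lemma~\ref{lem:small} gives $\sum_{t\le N}b_t\le\frac32V(BJ)+O(1)$.

Suppose that $\mu>1/2$ and that an optimal packing uses $T$ bins. We may assume that $T<N$. A bin of size $b$ holds weight at most $b+\mu\lfloor b/\mu\rfloor$. By Lemma~\ref{lem:large},
\[
\sum_{t\le T}\Bigl(b_t+\mu\Bigl\lfloor\frac{b_t}{\mu}\Bigr\rfloor\Bigr)
\ \ge\ w(BJ)\ \ge\
\sum_{t\le T}\Bigl(\frac25b_t+\mu\Bigl\lfloor\frac{b_t}{\mu}\Bigr\rfloor\Bigr)+\sum_{T<t\le N}b_t-O(1).
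\]
Thus $\sum_{T<t\le N}b_t\le\frac35\OPT+O(1)$, which proves the first claim.

For an arbitrary set of items, apply Lemma~\ref{lem:round} if the volume is large enough, and use FFD otherwise. This shows that $\zeta_M\le\frac85+O(\varepsilon)$ for all $\varepsilon$ and $M$.
\end{proof}

\section{Table-Packer}\label{sec:table}

Table-Packer replaces the items by a model, solves the game for the model, and plays the resulting table of moves in batches. On a set $I$ of $n$ items, it proceeds as follows.
\begin{enumerate}
\item Sort the items and compute the prefix sums of their sizes.
\item For $\varepsilon=\frac1{10},\frac1{11},\dots$, as long as $V(I)\ge(kK+M)/\varepsilon$, find $J$ and $B$ as in Lemma~\ref{lem:round} and solve the game for $J$. Stop after a total of $n$ operations. If no game has been solved, use FFD. Otherwise, keep the last $\varepsilon$ that was completed.
\item Round each arriving bin down to $D$, pack $BJ$ as in Lemma~\ref{lem:up}, convert the result into a packing of $I$ as in Lemma~\ref{lem:round}, and make it thrifty.
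\end{enumerate}

\begin{theorem}\label{thm:main}
Fix $M$. Table-Packer is deterministic and uses $O(n\log n)$ arithmetic operations. For every $\delta>0$, there is a $V_0$ such that, for all $I$ with $V(I)\ge V_0$ and all $\sigma$, its cost is at most
\[
(\tilde\rho(I)+\delta)\cdot\OPT(I,\sigma).
\]
Its competitive ratio is exactly $\zeta_M$.
\end{theorem}

\begin{proof}
At most $n$ bins are used, and each simulated set has at most $n$ items. With balanced search trees, each bin and each real or simulated item takes $O(\log n)$ operations.

For a fixed $\varepsilon$, finding $J$ takes $O(\log n)$ operations and solving its game takes $O(1)$. Since $n\ge V(I)$, the value of $\varepsilon$ kept in Step 2 tends to $0$, uniformly in $I$, as $V(I)\to\infty$.

By Lemmas~\ref{lem:round} and~\ref{lem:up}, allowing a factor of $1+\varepsilon$ for rounding the bins, the ratio of the cost to $\OPT(I,\sigma)$ is at most $r(J)+O(\varepsilon)$. By Lemmas~\ref{lem:down} and~\ref{lem:round},
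\[
r(J)\le\tilde\rho(BJ)+\varepsilon\le\tilde\rho(I)+O(\varepsilon).
\]
This proves the bound on the cost.

Finally, suppose that some randomized algorithm always has expected cost at most $c\cdot\OPT+d$, with $d\ge0$. Then $\tilde\rho(I)\le c+d/V(I)$. So, for every $c'>c$, Table-Packer has cost at most $c'\cdot\OPT$ on all sets of sufficiently large volume. On the remaining sets, its cost is bounded by a constant. Hence its competitive ratio is at most $c$.
\end{proof}

\begin{theorem}\label{thm:compute}
There is an algorithm that, given a rational $\delta>0$, computes $\zeta$ with error at most $\delta$. The same holds for $\zeta_M$, given $M$.
\end{theorem}

\begin{proof}
Fix $M$ and $\varepsilon$, and let $r^*$ be the supremum of $r(J)$ over all models. Lemmas~\ref{lem:round} and~\ref{lem:up} give $\zeta_M\le r^*+O(\varepsilon)$. Letting $B\to\infty$ in Lemma~\ref{lem:down} gives $\zeta_M\ge r^*-\varepsilon$.

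Call two models equivalent if they induce the same order, including ties, on the numbers $1,1+\varepsilon,\dots,M$ together with the sums $\sum_ix_is_i$ for $x\in\{0,\dots,M/\varepsilon\}^k$. Equivalent models have the same game, except that corresponding bin sizes may differ by a factor of $1+\varepsilon$. Their values therefore differ by a factor of at most $(1+\varepsilon)^2$.

There are finitely many possible orders. Each is described by rational linear equations and inequalities in $s_1,\dots,s_k$, so linear programming finds a rational model for it, if one exists. The largest value of these models is within $O(\varepsilon)$ of $r^*$, and hence of $\zeta_M$.

It remains to remove the dependence on $M$. Let $M_0=2/\varepsilon$. Cut each bin of size $b>M_0$ into $\lfloor\varepsilon b\rfloor$ equal parts. These have sizes in $[1,M_0]$. Run an algorithm for $M_0$ on the resulting sequence. The true cost exceeds its cost by at most $M$.

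To bound the optimum of the new sequence, lay out the items in each bin of an optimal packing in a row. Each cut meets at most one item, so the items that are cut have volume at most $\varepsilon\cdot\OPT$. Packing them afterwards by FFD shows that the new optimum is at most $(1+2\varepsilon)\OPT+M_0$. Thus $\zeta_{M_0}\le\zeta\le(1+2\varepsilon)\zeta_{M_0}$.
\end{proof}

\section{Allowing Small Bins}\label{sec:grid}

In this section, we consider Grid Scheduling as defined in~\cite{BE}. Bins may be smaller than items, all packings must be thrifty, and only nonempty bins are paid for. Now one run of a randomized algorithm can skip a bin that another run must use, long before either has finished. We show that this makes randomization useful.

Let $q\ge2$ be an integer and $S=1/q$. Let $I_n$ consist of $40n$ {\em large} items of size $1$ and $30nq$ {\em small} items of size $S$. Bin sizes are at most $M$, for any fixed $M\ge2$. The cost of a packing is $70n$ plus its {\em waste}, the total empty space in the bins it uses. Multiplying by $q^2$ makes all sizes in the lower bound integers.

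\begin{theorem}\label{thm:grid}
For Grid Scheduling on the sets $I_n$, every deterministic algorithm has competitive ratio at least $\frac97-\frac{2}{7q}$. There is a randomized algorithm whose competitive ratio on these sets is at most $\frac{179}{140}$, which is smaller when $q>40$.
\end{theorem}

\begin{proof}
{\bf The lower bound.} The adversary gives $30n$ bins of size $1$. Suppose the algorithm fills $u$ of them with small items and the others with large items.

If $u\le10n$, the adversary gives bins of size $2S-S^2$ until the algorithm has no small items, followed by bins of size $1$. The algorithm wastes at least $20n(1-S)$. A packing that puts all the small items in the first $30n$ bins wastes nothing.

If $u>10n$, the adversary gives bins of size $S$ until the algorithm has no small items. It continues with $10n$ bins of size $2-S$, then $30nq$ bins of size $S$, and then bins of size $2-S$. The algorithm puts each of its $10n+u$ remaining items alone in a bin of size $2-S$, wasting at least $20n(1-S)$. Consider instead a packing that puts large items in the first $30n$ bins. When the first bin of size $2-S$ arrives, it has $10n$ large items and small items of volume $u$ left. So it can fill every bin that it uses.

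In both cases, the ratio is at least $1+\frac27(1-S)$.

{\bf The algorithm.} Regard a bin of size $b$ as containing $\lfloor b\rfloor$ cells of size $1$, and number the cells of all bins consecutively. Algorithm $\alg_y$ puts a large item in every cell whose number is not in $((30-y)n,30n]$. It fills the rest of each bin with small items. When items of one size run out, it fills bins with those of the other size. Among the first $c$ cells, the number reserved for small items is
\[
a_y(c)=\min\{yn,\ \max\{0,\,c-(30-y)n\}\}.
\]
The randomized algorithm runs $\alg_8$ or $\alg_{13}$, each with probability $\frac12$.

Fix a sequence and an optimal packing, also denoted by $\OPT$. Let $X_y$ be the waste of $\alg_y$ minus that of $\OPT$. Since $\OPT\ge70n$, it suffices to show that $X_8+X_{13}\le39n+O(1)$. Constants may depend on $q$ and $M$.

Say that a packing is {\em short} of a size if its unpacked items of that size have volume less than $M$. Let $\tau_y$ be the first time between bins at which $\alg_y$ is short of either size or $\OPT$ is short of small items. Until then, both give each bin of size $b$ the load $S\lfloor b/S\rfloor$, so they have the same waste and the same unpacked volume.

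At time $\tau_y$, let $c$ be the number of cells seen, let $\ell$ be the number of large items that $\OPT$ has left, and let $\ell+\Delta$ be the number that $\alg_y$ has left. Then the unpacked small volume of $\OPT$, minus that of $\alg_y$, is $\Delta$.

{\bf Case 1: At $\tau_y$, $\OPT$ is short of small items or $\alg_y$ is short of large items.}
In the first situation, with $O(1)$ exceptions, $\OPT$ puts load at most $\lfloor b\rfloor$ in each later bin, and $\alg_y$, while unfinished, puts at least that much. In the second, $\alg_y$ achieves the largest possible load until it has $O(1)$ items left. So the unpacked volume of $\alg_y$ never exceeds that of $\OPT$ by more than $O(1)$, and the bins used by both contribute at most $O(1)$ to $X_y$.

A bin used only by $\alg_y$ arrives after $\OPT$ has packed all its small items. By then, $\alg_y$ has small volume at most $-\Delta+O(1)$. This is immediate in the first situation. In the second, it holds because $\ell=-\Delta+O(1)$. Only $O(1)$ such bins arrive after $\OPT$ has finished. The others have size less than $1$, and their waste is less than their load. Hence $X_y\le-\Delta+O(1)$.

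By time $\tau_y$, $\alg_y$ has packed $c-a_y(c)$ large items, and $\OPT$ has packed at least $\max\{0,c-30n\}$. Thus $-\Delta\le(30-y)n$. So, up to $O(1)$, this case gives $X_8\le22n$ and $X_{13}\le17n$.

{\bf Case 2: Case 1 does not hold, so $\alg_y$ is short of small items.}
With $O(1)$ exceptions, $\alg_y$ puts load $\lfloor b\rfloor$ in each later bin until it finishes. For a later bin, let $x$ be the small volume that $\OPT$ puts in it. Then $\sum x\le\Delta+O(1)$.

For a non-exceptional bin used by both, let $h\in[0,1)$ be the amount, if any, by which the load of $\OPT$ exceeds $\lfloor b\rfloor$. Then $h\le x$. Moreover, $2h\le x$ unless $\OPT$ puts a large item in the bin, which happens at most $\ell$ times.

Let $x_0$ be the sum of $x$ over the bins that $\alg_y$ skips. When $\OPT$ finishes, $\alg_y$ has volume at most $\sum h+x_0+O(1)$ left. Up to $O(1)$, this also bounds the waste in the bins that only $\alg_y$ uses. Therefore
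\[
X_y\le2\sum h+x_0+O(1)\le\Delta+\min\{\Delta,\ell\}+O(1).
\]
Since $\OPT$ has packed at most $c$ large items, $\Delta\le a_y(c)\le yn$. If $a_y(c)=0$, then $X_y\le O(1)$. Otherwise, $\ell+\Delta=40n-c+a_y(c)\le(10+y)n$. So, up to $O(1)$, this case gives $X_8\le16n$ and $X_{13}\le23n$.

{\bf Combining the two runs.}
If both runs are in the same case, then $X_8+X_{13}\le39n+O(1)$. Otherwise, consider a run with the earlier time $\tau_y$. At that time $\OPT$ is not short of small items, since both runs would then be in Case 1. Also, the unpacked volumes of each size in the two runs differ by at most $5n$.

If the earlier run is in Case 1, it is short of large items. The other run then has $\Delta\le5n+O(1)$, and the sum is at most $22n+10n+O(1)$. If the earlier run is in Case 2, the other run has $-\Delta\le5n+O(1)$, and the sum is at most $23n+5n+O(1)$.
\end{proof}

For $q>8$, the deterministic lower bound exceeds $\frac54$, which disproves the conjecture in~\cite{BE}. It also shows that, when small bins are allowed, the competitive ratio need not be $1$ if one item size is a multiple of the other, contrary to a remark made there.

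\section{Conclusions and Open Problems}

For Zhang's Bin Packing problem, one fast deterministic algorithm is asymptotically optimal for every set of items. The numerical value of its ratio remains open between $1.183$ and $1.6$. The games in Theorem~\ref{thm:compute} are very large, and the error term in Theorem~\ref{thm:main} tends to $0$ very slowly. Smaller models would improve both results.

Theorem~\ref{thm:grid} separates deterministic and randomized Grid Scheduling on one family of instances. We do not know whether the two worst-case ratios over all instances differ, or whether either is computable. The exact worst-case ratio for two item sizes is also open.

\end{document}
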